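# When narrower is not enough: the depth horizon of Bayesian parallel branching graph networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian parallel branching graph convolutional network (BPB-GCN), branch $l$ sees the node features after $l$ convolutions. Zhang and Sompolinsky found that each branch learns its teacher's readout norm as the ratio $\alpha=P/N$ of labels to width diverges, and suggested that narrow networks escape oversmoothing. We determine how large $\alpha$ must be. We treat the exact zero-temperature posterior of the linear network, with $N_0$ input features that contain Gaussian noise, under a mild size condition that holds in the proportional regime. On every undirected graph, learning the norm of branch $l$ for all teachers with norms of order one requires $\alpha\ge e^{(\pi-o(1))l}$. This holds when $l$ is small compared with the number of branches $L$ and large compared with $P/N_0$ and logarithmic terms. Learning all $L$ norms requires $\alpha\ge(3+2\sqrt2)^{(1-o(1))L}$ when $L$ is large compared with those same terms. Any other estimator needs at least as many labels as these bounds. On an explicit family of graphs the network attains both constants. On that family, replacing powers of the adjacency matrix by Chebyshev polynomials makes a polynomial $\alpha$ sufficient.

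## 1 Introduction

Narrow Bayesian networks can learn how important each of their branches is. Zhang & Sompolinsky (2025) developed this idea for the BPB-GCN. Their equipartition theorem states that, as $\alpha\to\infty$, the saddle point equations have a solution in which every student branch has the readout norm of the corresponding teacher branch. From experiments on Cora they infer that branches keep learning robustly as more are added, so that oversmoothing is absent at narrow width. Their theorem fixes $L$ and gives no rate.

We ask how far into the graph this robust learning can extend. In the regime described below, each further hop multiplies the required narrowness by $e^\pi\approx23.1$ on the best graphs, and no undirected graph does better. We call the resulting logarithmic limit on depth the *depth horizon*.

**Contributions:** The lower bounds use Assumption 1 (Gaussian feature noise and a mild size condition). They involve a parameter $m$, which is about $2P/N_0$ plus a logarithm and is bounded in the proportional regime.

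1. We construct teachers whose labels are almost indistinguishable from those of the Gaussian process (GP) limit, although one branch norm differs by a constant. Consequently, only $O(m+\log P)$ branches, at the two ends of the network, have norms that can be estimated for all teachers (Theorem 1).
2. We show that, at every width, the network needs $\alpha\ge e^{(\pi-\epsilon)l}$ for branch $l$ if $m+\log L\ll l\ll L$. It needs $\alpha\ge(3+2\sqrt2)^{(1-\epsilon)L}$ for all branches if $L\gg m$. An exponential barrier remains when each branch is rescaled to unit size (Theorem 2).
3. We prove that the posterior attains both exponents on explicit connected graphs, and that Chebyshev branches remove the barrier on those graphs (Theorem 3).

## 2 Related works

**Kernel renormalization:** The theory originates with Li & Sompolinsky (2021). Order parameters for individual patches, attention paths and branches appear in Aiudi et al. (2023), Tiberi et al. (2024) and Zhang & Sompolinsky (2025), the work closest to ours. We use the known exact representation of linear Bayesian networks as Gaussian scale mixtures (Zavatone-Veth & Pehlevan, 2021). We know of no earlier bound on the narrowness needed as a function of branch depth.

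**Oversmoothing and polynomial filters:** Oversmoothing usually means the collapse of node representations (Oono & Suzuki, 2020). Vinas & Amini (2024) bound the class separation of $A^lX$ in block models. Chebyshev filters are due to Defferrard et al. (2016), and Wang & Zhang (2022) show that the filter basis affects optimization through the conditioning of a Hessian. Our obstruction is statistical. It applies to every algorithm, with noiseless labels and no spectral gap.

**Ill-conditioning:** The factor $1+\sqrt2$ for the monomial basis is classical (Gautschi, 1979). So is the exponent $\pi/2$ for analytic continuation along a strip (see Trefethen, 2020). Small polynomials with bounded coefficients (Borwein et al., 1999) give statistical lower bounds in population recovery (Polyanskiy et al., 2017), and we borrow that strategy.

The new difficulty here is that the label covariance can itself be nearly singular, so a tiny perturbation might still be visible. Chen et al. (2025) bound the smallest singular value of random block Krylov matrices in terms of eigenvalue gaps. We need a relative bound with no gaps, and prove one in Lemma 1.

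## 3 BPB-GCN

### 3.1 Architecture

Take an undirected graph on $n$ nodes with normalized adjacency matrix $A=\hat D^{-1/2}(\hat A+I)\hat D^{-1/2}$, where $\hat D$ holds the row sums of $\hat A+I$. Thus $A$ is symmetric and $\|A\|=1$. Given features $X\in\mathbb R^{n\times N_0}$, the network with $L\ge2$ branches of width $N$ outputs

$$F=\frac1{\sqrt{LNN_0}}\sum_{l=0}^{L-1}A^lXW_la_l,\qquad W_l\in\mathbb R^{N_0\times N},\quad a_l\in\mathbb R^N .$$

All weights have independent standard Gaussian priors. Other prior variances amount to rescaling the labels. Labels $Y$ are observed on a set $S$ of $P$ nodes, and $\alpha=P/N\ge1$. We write $\mathbb R^S$ for the vectors supported on $S$.

### 3.2 Order parameters and the exact posterior

Let $u_l=\|a_l\|^2/N$. Given the readouts, $W_la_l/\sqrt N\sim\mathcal N(0,u_lI)$. Hence $F|_S$ is a centered Gaussian with covariance

$$K(u)=\frac1L\sum_lu_lK_l,\qquad K_l=\frac1{N_0}\,[A^lXX^TA^l]\big|_S .$$

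For positive $u$ these matrices share one range, and $p_u$ denotes the Gaussian density on it. Under the prior $\Pi$, the $u_l$ are independent $\chi_N^2/N$ variables. At zero temperature the posterior is exactly

$$\Pi(du\mid Y)=\frac{p_u(Y)\,\Pi(du)}{\bar p(Y)},\qquad \bar p=\int p_u\,\Pi(du).$$

Brackets $\langle\cdot\rangle$ denote posterior averages. The GP limit is $u=\mathbf 1$.

### 3.3 Teachers and features

A teacher of any width, with standard Gaussian hidden weights and branch norms $u^*$, produces $Y\sim p_{u^*}$. We take $u^*\in\mathcal U=[\frac12,\frac32]^L$ and define

$$\mathcal E_l=\mathbb E_{Y\sim p_{u^*}}\big|\langle u_l\rangle-u_l^*\big|,\qquad D(u^*)=\log\int\frac{p_{u^*}^2}{p_{\mathbf 1}} .$$

The first quantity is the error of equipartition at branch $l$. The second is the Rényi divergence of the teacher's labels from GP labels.

Let $1+x_i$ be the eigenvalues of $K(u^*)$ relative to $K(\mathbf 1)$ on their common range. Then $|x_i|\le\frac12$, and a Gaussian integral gives

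$$D(u^*)=-\tfrac12\sum_i\log(1-x_i^2)\le\sum_ix_i^2. \tag{1}$$

**Assumption 1.** The features are $X=\bar X+\Xi$, where $\Xi$ has independent standard Gaussian entries and $A,S,\bar X$ are fixed. With

$$k=2\lceil P/N_0\rceil,\qquad \kappa=2+\frac{2\sqrt n+\|\bar X\|}{\sqrt{N_0}},\qquad m=k+\log\kappa,$$

we require $P\ge C_0k^2\log(n\kappa)$ for a sufficiently large absolute constant $C_0$.

The contextual stochastic block model used by Zhang & Sompolinsky (2025) has this form after conditioning on the graph and latent vectors. If $n,P,N_0$ grow proportionally and $\|\bar X\|=O(\sqrt{N_0})$, then $m$ is bounded and the size condition eventually holds.

Throughout, $0<\epsilon<1$. Constants $c,C>0$ depend only on $\epsilon$, unless marked otherwise, and may change between occurrences. We put $\varrho=1+\sqrt2$, so $\varrho^2=3+2\sqrt2$. The Chebyshev polynomials are $T_j$.

The *rescaled network* replaces $A^l$ by $A^l/\sqrt{s_l}$ in both student and teacher, where $s_l=\frac1n\operatorname{Tr}A^{2l}$. This gives the convolved noise unit mean square in every branch.

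## 4 The depth horizon

### 4.1 Teachers that look like the GP limit

**Theorem 1.** *Under Assumption 1 there is $C=C(\epsilon)$ such that each of the following holds with probability at least $1-2e^{-P/2}$ over $\Xi$.*

*(a) Fix integers $h\ge Cm$ and $l$ with $h\le l\le L-Ch$. There is $u^*\in\mathcal U$ with $u_l^*\ge\frac54$ and*
$$D(u^*)\le Pe^{-(\pi-\epsilon)h}.$$

*(b) If $L\ge Cm$, there is $u^*\in\mathcal U$ with $\max_l|u_l^*-1|=\frac12$ and*
$$D(u^*)\le P\varrho^{-2(1-\epsilon)L}.$$

*(c) For the rescaled network, (b) holds with the bound $D(u^*)\le n\varrho^{-2(1-\epsilon)L/3}$.*

*The teachers in (a) and (b) do not depend on the graph, the features or the training set.*

We use two lemmas, proved in Appendix A. Let $\Omega_\delta$ be the set of complex numbers within distance $\delta\le1$ of $[-1,1]$. For $v(t)=\sum_jv_jt^j$, let $\|v\|_\delta=\max_{\Omega_\delta}|v|$.

**Lemma 1.** *Let Assumption 1 hold. Fix any symmetric $A$ with $\|A\|\le1$ and any subspace $U\subset\mathbb R^n$ of dimension at most $P$. With probability at least $1-2e^{-P/2}$, for all $z\in U$, all $\delta\in(0,1]$ and all real polynomials $v$,*

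$$\Big|\sum_jv_j\|X^TA^jz\|^2\Big|\le e^{C_\delta m}\,\|v\|_\delta\sum_{j<k}\|X^TA^jz\|^2 ,$$

*where $C_\delta$ depends only on $\delta$.*

**Lemma 2.** *There are $\delta>0$ and $C$, depending only on $\epsilon$, such that for each integer $h\ge C$ some real polynomial $v$ of degree less than $Ch$ satisfies*

$$\max_j|v_j|\le1,\qquad v_h\ge\tfrac12,\qquad \|v\|_\delta\le e^{-(\pi/2-\epsilon)h}.$$

*Proof of Theorem 1.* (a) Take $v$ from Lemma 2 with $\epsilon/4$ in place of $\epsilon$. Let $u_j^*-1$ be the coefficient of $t^j$ in $\frac12t^{l-h}v(t)$. This polynomial has degree less than $L$, so $u^*\in\mathcal U$ and $u_l^*\ge\frac54$.

Apply Lemma 1 to $U=A^{l-h}\mathbb R^S$. Since $k\le h$, the right side involves only branches $l-h,\dots,l-1$. Thus, for all $z\in\mathbb R^S$,

$$\big|z^T(K(u^*)-K(\mathbf 1))z\big|\le\gamma\,z^TK(\mathbf 1)z,\qquad \gamma=e^{C_\delta m-(\pi/2-\epsilon/4)h}. \tag{2}$$

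For $h\ge4C_\delta m/\epsilon$ we have $\gamma^2\le e^{-(\pi-\epsilon)h}$. Equation (1) gives $D\le P\gamma^2$.

(b) The coefficients of $T_d$ have absolute sum at least $|T_d(i)|\ge(\varrho^d-1)/2$. For every $\epsilon'>0$ there is $\delta>0$ with $\|T_d\|_\delta\le e^{\epsilon'd}$ for all $d$. Let $\widetilde T_d$ be $T_d$ divided by its largest absolute coefficient. It follows that, for every $\epsilon'>0$, there is $\delta>0$ such that

$$\|\widetilde T_d\|_\delta\le\varrho^{-(1-\epsilon')d}\quad\text{for all large }d. \tag{3}$$

Let $u^*-\mathbf 1$ be the coefficient vector of $\frac12\widetilde T_{L-1}$, and take $\epsilon'=\epsilon/2$. Lemma 1 with $U=\mathbb R^S$ gives the inequality in (2) with $\gamma\le\varrho^{-(1-\epsilon)L}$.

Part (c) is proved in Appendix A.3. ∎

*Remark.* Parts (a) and (b) also hold for any deterministic $X$ whose training rows $X_S$ are linearly independent, with $m=1+\log(\|X\|/\sigma_{\min}(X_S))$. See the end of Appendix A.1.

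### 4.2 Symmetry breaking does not occur

**Proposition 1.** *Let $u^*\in\mathcal U$ and $D=D(u^*)$, for any positive semidefinite branch kernels.*

*(i) If $|u_l^*-1|\ge\frac14$, every estimator of the norm of branch $l$ errs by at least $\frac18$ with probability at least $(1-\sqrt D)/2$ under one of the teachers $u^*$ and $\mathbf 1$.*

*(ii) Put $\Delta=(D+2L\log(20P))/N$. Then, with an absolute constant $C$,*

$$\mathbb E_{Y\sim p_{u^*}}\big\langle\max_j|u_j-1|\big\rangle\le C(\sqrt\Delta+\Delta).$$

*Proof.* (i) The Kullback–Leibler divergence is at most $D$ by Jensen's inequality. By Pinsker's inequality, the total variation distance is at most $\sqrt D$. An estimate cannot be within less than $\frac18$ of both norms, so the two failure probabilities sum to at least $1-\sqrt D$.

(ii) Appendix B.1 shows that $\bar p\ge(20P)^{-L}p_{\mathbf 1}$. For any set $\mathcal B$, the Cauchy–Schwarz inequality gives

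$$\mathbb E\,\Pi(\mathcal B\mid Y)\le\mathbb E\,\Pi(\mathcal B\mid Y)^{1/2}\le\Big(\Pi(\mathcal B)\int\frac{p_{u^*}^2}{\bar p}\Big)^{1/2}\le\big(\Pi(\mathcal B)\,e^D(20P)^L\big)^{1/2}.$$

We use the standard chi-square bound

$$\Pi(|u_j-1|>t)\le2e^{-N\min(t,t^2)/8}. \tag{4}$$

Take $\mathcal B=\{\max_j|u_j-1|>t\}$. For $t\ge4\sqrt\Delta+16\Delta$, we obtain $\mathbb E\,\Pi(\mathcal B\mid Y)\le e^{-N\min(t,t^2)/32}$. Integrate over $t$ and use $\Delta\ge1/N$. ∎

Part (i) makes the horizon explicit. Taking $h=\lceil C(m+\log P)\rceil$ in Theorem 1(a) gives $D\le1/P$ for any fixed branch between $h$ and $L-Ch$. No procedure can estimate that branch's norm for all teachers.

Part (ii) describes what the network does when $P,N\to\infty$ with $\alpha$, $L$ and $m$ fixed. If $\alpha\ll e^{(\pi-\epsilon)h}$, all its branches remain near the GP value, although the teacher's do not.

Together, the two parts cover every width.

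**Theorem 2.** *Under Assumption 1 there is $C=C(\epsilon)$ such that each of the following holds with probability at least $1-2e^{-P/2}$, whatever the width $N$.*

*(a) If $C(m+\log L)\le l\le L/C$ and $\alpha\le e^{(\pi-\epsilon)l}$, then $\mathcal E_l\ge\frac1{20}$ for some teacher in $\mathcal U$.*

*(b) If $L\ge Cm$ and $\alpha\le\varrho^{2(1-\epsilon)L}$, then $\max_l\mathcal E_l\ge\frac1{20}$ for some teacher in $\mathcal U$.*

*(c) For the rescaled network, the conclusion of (b) holds if $L\ge Cm$ and $n/N\le\varrho^{2(1-\epsilon)L/3}$.*

*Proof.* Put $h=l$ in (a), and $h=L$ in (b) and (c). Theorem 1 with $\epsilon/2$ supplies a teacher with $D\le Ne^{-ch}$ and a branch with $|u_l^*-1|\ge\frac14$. For large $C$, the number $h$ is large and $L\le e^{ch/4}$. Also $\log\alpha\le\pi h$.

If $N\le e^{ch/2}$, then $D\le e^{-ch/2}$. Proposition 1(i), applied to the estimator $\langle u_l\rangle$, gives $\mathcal E_l\ge(1-\sqrt D)/16\ge\frac1{20}$ for one of the two teachers.

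If $N>e^{ch/2}$, then

$$\Delta\le e^{-ch}+\frac{2L(\log20+\pi h+\log N)}N,$$

which tends to zero as $h$ grows, uniformly in such $N$. Proposition 1(ii) gives $\mathcal E_l\ge\frac14-C(\sqrt\Delta+\Delta)\ge\frac1{20}$. ∎

### 4.3 Graphs on which the network attains the horizon

Start with a cycle of length $q$. Replace each vertex by an independent set of $8L^2$ nodes, and join consecutive sets completely. Call the resulting connected graph $H_{n,L}$, where $n=8L^2q$.

**Theorem 3.** *There are $c,C>0$, depending only on $\epsilon$, with the following property. Label all nodes of $H_{n,L}$. Let $X$ be standard Gaussian with $n/L\le N_0\le n$, and let $\alpha\ge L^C$. With probability at least $1-e^{-\sqrt n}$ over $X$, every teacher in $\mathcal U$ satisfies $\mathcal E_l\le\alpha^{-c}$ in each of these cases:*

*(a) for every $l$ with $\alpha\ge e^{(\pi+\epsilon)l}$;*

*(b) for all $l$, if $\alpha\ge\varrho^{2(1+\epsilon)L}$;*

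*(c) for all $l$, with no further condition, if $A^l$ is replaced by $T_l(A)$ in student and teacher.*

For $N_0=n$ these instances have $m=2+\log4$. Theorems 2 and 3 therefore locate the threshold on them from both sides. It is $\alpha=e^{(\pi+o(1))l}$ for $\log L\ll l\ll L$, and $\alpha=(3+2\sqrt2)^{(1+o(1))L}$ for the whole network.

The proof uses the following lemma, proved in Appendix B.2. Write $\tau_j(t)=t^j$ in cases (a) and (b), and $\tau_j=T_j$ in case (c). For $v\in\mathbb R^L$, set $\|v\|_*=\max_{[-1,1]}|\sum_jv_j\tau_j|$.

**Lemma 3.** *Fix $\epsilon'>0$. In the setting of Theorem 3, with $C=C(\epsilon')$ and the stated probability over $X$, there are $B\le\alpha^{\epsilon'}/L$ and $\eta\le\alpha^{-1/2+\epsilon'}$ such that the following holds for every teacher in $\mathcal U$. The event*

$$\mathcal G=\big\{\max_j|u_j-u_j^*|\le B,\quad\|u-u^*\|_*\le2B\eta\big\}$$

*satisfies $\mathbb E\langle|u_l-u_l^*|\,1_{\mathcal G^c}\rangle=O(1/\alpha)$ for all $l$, with an absolute implied constant.*

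*Proof of Theorem 3.* It suffices to bound the coordinates of $v=u-u^*$ on $\mathcal G$.

(a) The polynomial $v(t)=\sum_jv_jt^j$ is bounded by $BL$ on the unit disc and by $BL\eta$ on $[-1,1]$. On the upper half disc, the harmonic function $1-\frac2\pi\arg\frac{1+t}{1-t}$ equals 1 on the diameter and 0 on the arc. On $|t|=r<1$ it is at least $\omega=1-\frac4\pi\arctan r$.

The maximum principle for $\log|v|$ on each half disc, followed by Cauchy's estimate, gives

$$|v_l|\le BL\,\eta^{\omega}r^{-l}.$$

As $r\to1$, the ratio $\log(1/r)/\omega$ tends to $\pi/2$. Fix $r$ so that it is at most $\pi/2+\epsilon/4$. Since $l\le\log\alpha/(\pi+\epsilon)$,

$$\log_\alpha|v_l|\le2\epsilon'-\frac{\omega\epsilon}{4(\pi+\epsilon)} .$$

This is negative for sufficiently small $\epsilon'$.

(b) The ellipse with foci $\pm1$ and semiaxes $\sqrt2$ and $1$ contains the unit disc. Bernstein's inequality for this ellipse gives $|v(t)|\le\varrho^L\|v\|_*$ for $|t|\le1$. Thus $|v_l|\le2B\eta\,\alpha^{1/(2+2\epsilon)}$, which is a negative power of $\alpha$ for small $\epsilon'$.

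(c) Chebyshev coefficients satisfy $|v_l|\le2\|v\|_*\le4B\eta$. ∎

### 4.4 The term $P/N_0$ is necessary

Theorem 1 says nothing about the first $O(P/N_0)$ branches. The following example shows that this many can be learned from polynomially many labels.

Fix $g\le\min(L,N_0/2)$. Take the disjoint union of the complete bipartite graphs with $N_0+i$ nodes on each side, for $i=1,\dots,g$. Label all $P\le4gN_0$ nodes and let $X$ be standard Gaussian. Write

$$Y=(LN_0)^{-1/2}\sum_jA^jXw_j,\qquad w_j\sim\mathcal N(0,u_j^*I).$$

Each $\lambda_i=1/(N_0+i+1)$ is an eigenvalue of $A$ with multiplicity at least $N_0$. The projection of $X$ onto its eigenspace almost surely has full column rank. So the labels determine $w(\lambda_i)$, where $w(t)=\sum_jw_jt^j$. They therefore determine the remainder of $w$ modulo $\prod_i(t-\lambda_i)=t^g-r(t)$.

The coefficients of $r$ have absolute sum at most $(1+1/N_0)^g-1\le2g/N_0\le1$. Multiplication by $t$ modulo $t^g-r$ thus never increases the absolute coefficient sum. Hence every $t^j$ with $j\ge g$ has a remainder with absolute coefficient sum at most $2g/N_0$.

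We therefore recover $w_0,\dots,w_{g-1}$ to within $(2g/N_0)\sum_j\|w_j\|$. Their squared lengths, divided by $N_0$, estimate $u_0^*,\dots,u_{g-1}^*$ with error $O(gL/N_0+N_0^{-1/2})$ in probability. With $N_0=L^3$, this learns $g\ge P/(4N_0)$ branches from at most $4L^4$ labels.

## 5 Discussion

Oversmoothing returns at narrow width as a loss of resolution between branches. On an undirected graph, the labels reveal the polynomial $\sum_lu_l^*t^l$ near a real interval. An individual branch norm is a Taylor coefficient of that polynomial, and recovering it is an analytic continuation problem.

This is consistent with equipartition at fixed $L$ as $\alpha\to\infty$, but shows that the approach to that limit is exponentially slow in depth. It also agrees qualitatively with the Cora experiments of Zhang & Sompolinsky (2025), where the first two branch norms are the most stable. Intermediate norms should be read as branch importances only with care.

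Theorem 3(c) suggests a remedy. Chebyshev branches represent the same functions as monomial branches, but define a different prior and a different notion of branch importance. On $H_{n,L}$ those importances are learnable at polynomial narrowness.

**Limitations:** We treat linear branches at zero temperature. Independent label noise cannot help an estimator, so the lower bounds on $P$ persist with noise, but we do not analyze the posterior at positive temperature. The constant $\pi$ is established only for the unrescaled network with $m+\log L\ll l\ll L$, and the last $O(m+\log P)$ branches are left open. For rescaling by one scalar per branch we prove an exponential bound without claiming it is sharp. Standardizing each feature column separately, as in the experiments of Zhang & Sompolinsky (2025), is not covered. Our constants are too large to predict behavior at $L=6$. Finally, the results concern branch norms and do not imply a large test error.

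## 6 Conclusion

Under Gaussian feature noise, and once depth exceeds a large multiple of $m$, equipartition in the BPB-GCN requires exponential narrowness on every undirected graph. The best possible rates are $e^\pi$ per hop for a single branch with $m+\log L\ll l\ll L$, and $3+2\sqrt2$ per branch for the whole network. The exact Bayesian posterior attains both on explicit graphs.

## A Details on the lower bound

### A.1 Proof of Lemma 1

We may assume $U\ne\{0\}$. The standard bound on Gaussian singular values gives $\|X\|\le\kappa\sqrt{N_0}$ except with probability $e^{-n/2}$.

We also use Warren's (1968) theorem, in the form given by Goldberg & Jerrum (1995). If $M\ge J$, then $M$ real polynomials of degree at most $d$ in $J$ variables take at most $(8edM/J)^J$ sign vectors in $\{-,0,+\}^M$.

**Step 1: covering the Krylov bases.** For a basis $p=(p_0,\dots,p_{k-1})$ of the polynomials of degree less than $k$, put

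$$U_p=\{(p_0(A)z,\dots,p_{k-1}(A)z):z\in U\}\subset\mathbb R^{n\times k}.$$

Call $Q$ *admissible* if it has orthonormal columns and lies in some $U_p$.

The map defining $U_p$ is injective, because the constant 1 is a combination of the $p_j$. In a fixed basis of $U$, its matrix $M_p$ is linear in the $k^2$ coefficients of $p$. The orthogonal projection onto $U_p$ is $E_p=M_p(M_p^TM_p)^{-1}M_p^T$. Its entries are ratios of polynomials of degree at most $2P$, with a common positive denominator.

Let $R=\lceil2160\kappa^2\rceil$. Compare each entry of $E_p$ with all multiples of $1/(nkR)$ in $[-1,1]$. This takes at most $3R(nk)^3$ polynomials. By Warren's theorem, the bases fall into at most

$$\mathcal M=\big(48ePR(nk)^3\big)^{k^2}$$

classes, with $\|E_p-E_{p'}\|\le1/R$ inside each class.

Fix one $p'$ in each class. Split the Frobenius ball of radius $\sqrt k$ in $U_{p'}$ into at most $(5R)^P$ cells of diameter at most $\sqrt k/R$. Label an admissible $Q\in U_p$ by the class of $p$ and the cell containing $E_{p'}Q$. Two matrices with the same label are within Frobenius distance $3\sqrt k/R$. Choose one admissible representative for each label that occurs.

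**Step 2: the features see every Krylov basis.** For a fixed admissible $Q$, the matrix $X^TQ$ is a shifted standard Gaussian vector of dimension $J=kN_0\ge2P$. Its density is at most $(2\pi)^{-J/2}$, and the ball of radius $\sqrt J$ has volume at most $(2\pi e)^{J/2}$. Hence

$$\Pr\big(\|X^TQ\|_F\le(6\kappa/R)\sqrt J\big)\le(12\kappa/R)^{2P}.$$

The union bound over representatives is at most $\mathcal M(720\kappa^2/R)^P\le\mathcal M3^{-P}$. The size condition in Assumption 1 implies $k\le P\le n$ and makes this at most $e^{-P/2}$.

Passing from a representative to another matrix with its label changes $\|X^TQ\|_F$ by at most $(3\kappa/R)\sqrt J$. So, with probability at least $1-2e^{-P/2}$, every admissible $Q$ satisfies $\|X^TQ\|_F\ge(3\kappa/R)\sqrt{kN_0}$. In particular, one of its columns $y$ has $\|X^Ty\|\ge3\|X\|/R$.

On this event, every $z\in U$ admits a monic polynomial $q$ of degree less than $k$, with all zeros in $[-1,1]$, such that

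$$\|X\|\,\|q(A)z\|\le R\,\|X^Tq(A)z\|. \tag{5}$$

Indeed, if $z,Az,\dots,A^{k-1}z$ are dependent, take the minimal polynomial of $z$. Otherwise, Gram–Schmidt produces an admissible $Q$. Its columns are multiples of $q_j(A)z$, where the $q_j$ are the monic orthogonal polynomials of the spectral measure of $z$. Their zeros lie in $[-1,1]$, and the column $y$ gives (5).

**Step 3: a resolvent bound.** Put $\mu=\max_{j<k}\|X^TA^jz\|$ and $d=\delta/3$. For $\zeta\in\partial\Omega_d$, let $g(\zeta)=X^T(\zeta-A)^{-1}z$. We use the identity

$$\frac1{\zeta-\lambda}=\frac1{q(\zeta)}\left[\frac{q(\zeta)-q(\lambda)}{\zeta-\lambda}+\frac{q(\lambda)}{\zeta-\lambda}\right].$$

We have $|q(\zeta)|\ge d^k$, and the coefficients of $q$ have absolute sum at most $2^k$. Since $|\zeta|\le2$, the first term in brackets is a polynomial in $\lambda$ of degree less than $k$ whose coefficients have absolute sum at most $4^k$. For the second term, (5) gives

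$$\|X^T(\zeta-A)^{-1}q(A)z\|\le\|X\|\,\|q(A)z\|/d\le R\,2^k\mu/d .$$

Therefore $\|g(\zeta)\|\le d^{-k}(4^k+2^kR/d)\mu\le e^{C_\delta m/2}\mu$.

Cauchy's formula, applied twice on $\partial\Omega_d$, gives

$$\sum_jv_j\|X^TA^jz\|^2=\frac1{(2\pi i)^2}\oint\!\!\oint v(\zeta\xi)\,g(\zeta)^Tg(\xi)\,d\zeta\,d\xi. \tag{6}$$

Here $\zeta\xi\in\Omega_\delta$, and the contour has length less than $2\pi$. The lemma follows. ∎

For the remark after Theorem 1, let $z\in\mathbb R^S$ and $s\ge0$. Then

$$\|X^T(\zeta-A)^{-1}A^sz\|\le\frac{\|X\|}{d\,\sigma_{\min}(X_S)}\|X^Tz\| .$$

Inserting this in (6), with $A^sz$ in place of $z$, gives (2) using branch 0 alone on the right.

### A.2 Proof of Lemma 2

For $0<r<1$, define on $|s|<1/r$

$$\psi(s)=\frac{1+r^2}{r}\arctan(rs),\qquad f(s)=e^{h\psi(s)}=\sum_jf_js^j .$$

The coefficients $f_j$ are real. Fix $r$ close enough to 1 that $\psi(1)\ge\pi/2-\epsilon/4$.

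For $|w|<1$ we have $\operatorname{Re}\arctan w=\frac12\arctan\frac{2\operatorname{Re}w}{1-|w|^2}$. So $\operatorname{Re}\psi$ vanishes on the imaginary axis, and its unique maximum on the unit circle is at $s=1$.

The function $\chi(\theta)=\psi(e^{i\theta})-i\theta$ satisfies

$$\chi'(0)=0,\qquad\chi''(0)=-\frac{1-r^2}{1+r^2}<0 .$$

By Laplace's method, the two integrals

$$f_h=\frac1{2\pi}\int_{-\pi}^\pi e^{h\chi}\,d\theta,\qquad I_h=\frac1{2\pi}\int_{-\pi}^\pi e^{h\operatorname{Re}\chi}\,d\theta$$

are both asymptotic to $e^{h\psi(1)}/\sqrt{2\pi h|\chi''(0)|}$. Also $|f_j|\le I_h$ for all $j$.

Set $v_j=\operatorname{Re}(i^{\,j-h})f_j/I_h$ for $j<Ch$. Then $|v_j|\le1$, and $v_h\ge\frac12$ for large $h$. The polynomial $v$ is a truncation of the Taylor series of

$$\frac{i^{-h}f(it)+i^hf(-it)}{2I_h}.$$

Fix $r_1\in(1,1/r)$. Choose $\delta$ with $1+\delta<r_1$ and $\operatorname{Re}\psi(\pm it)\le\epsilon/4$ on $\Omega_\delta$. Cauchy's estimate gives $|f_j|\le e^{Mh}r_1^{-j}$, where $M=\max_{|s|=r_1}\operatorname{Re}\psi$. Thus $\sum_{j\ge Ch}|f_j|(1+\delta)^j\le1$ for large $C$.

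We conclude that $\|v\|_\delta\le(e^{\epsilon h/4}+1)/I_h\le e^{-(\pi/2-\epsilon)h}$ for large $h$. ∎

### A.3 Proof of Theorem 1(c)

Let $\theta=\varrho^{-2L/3}$, and let $\lambda_*$ be the $\lceil\theta n\rceil$-th largest modulus of an eigenvalue of $A$. Let $Z$ be the span of the eigenvectors with eigenvalue of modulus at most $\lambda_*$. Then $Z$ has codimension less than $\theta n$, and $s_j\ge\theta\lambda_*^{2j}$.

We first establish the inequality in (2) for the rescaled kernels on $U=Z\cap\mathbb R^S$. If $\lambda_*=0$, set $u_1^*=\frac32$ and all other entries to 1. The inequality then holds on $U$ with $\gamma=0$.

Otherwise put $b_j=\lambda_*^{2j}/s_j$. Then $b_0=1$ and $b_j\le1/\theta$, and the sequence is log-concave by Cauchy–Schwarz. Hence $b_*=\min_{j\le k}b_j$ equals $\min(1,b_k)$. Moreover,

$$b_j\le b_*/\theta\qquad(j\ge k).$$

This is immediate if $b_k\ge1$. If $b_k<1$, log-concavity makes the sequence decrease from index $k$ on.

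Let $v$ be the multiple of $t^k\widetilde T_{L-1-k}(t)$ with $\max_j|v_j|/b_j=1$, and set $u_j^*=1+v_j/(2b_j)$. Then $u^*\in\mathcal U$ and $\max_j|u_j^*-1|=\frac12$. Since $\max_j|v_j|\le b_*/\theta$, equation (3) gives

$$\|v\|_\delta\le(b_*/\theta)\,2^k\varrho^{-(1-\epsilon')(L-1-k)}.$$

Define $A'$ as $A/\lambda_*$ on $Z$ and zero on $Z^\perp$. For $z\in U$,

$$\|X^TA^jz\|^2/s_j=b_j\|X^TA'^jz\|^2 .$$

Lemma 1, applied to $A'$ and $U$, gives the inequality in (2) on $U$ with $\gamma=e^{C_\delta m}\|v\|_\delta/b_*$. For $\epsilon'=\epsilon/12$ and $L\ge Cm$, this is at most $\varrho^{-(1-\epsilon/2)L/3}$.

By the min–max principle, all but at most $2\theta n$ of the $x_i$ in (1) have modulus at most $\gamma$. The others have modulus at most $\frac12$. Therefore

$$D\le P\gamma^2+\theta n/2\le n\varrho^{-2(1-\epsilon)L/3}.\qquad∎$$

## B Details on the posterior

### B.1 Lower bounds on the evidence

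We prove that, for any positive semidefinite branch kernels and any $u^*\in\mathcal U$,

$$\bar p\ge(20P)^{-L}p_{\mathbf 1},\qquad \bar p\ge(40\alpha)^{-NL}p_{u^*}. \tag{7}$$

On the box $u_j^*\le u_j\le(1+1/P)u_j^*$ we have $K(u^*)\preceq K(u)\preceq(1+1/P)K(u^*)$. Hence $p_u\ge e^{-1/2}p_{u^*}$ pointwise.

The prior density of $u_j$ is $c_Nu^{-1}e^{-N(u-1-\log u)/2}$, where $c_N\ge0.23$ by Stirling's formula. Each side of the box has length at least $1/(2P)$ in the variable $\log u$.

If $u^*=\mathbf 1$, then $N(u-1-\log u)/2\le N/(4P^2)\le\frac14$ on each side. Each side therefore has mass at least $1/(12P)$, which gives the first bound.

In general each side lies in $[\frac12,3]$, where $u-1-\log u\le1$, so it has mass at least $e^{-N/2}/(9P)$. Since $20P\le(20\alpha)^N$ and $e^{1/2}<2$, the second bound follows.

### B.2 Proof of Lemma 3

We construct an estimator with exponentially small failure probability and transfer its accuracy to the posterior. This follows the testing method of Ghosal et al. (2000). In Steps 1–3, $c$ and $C$ are absolute constants, and we use $n\ge\alpha\ge L^C$ throughout.

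**Step 1: spectrum and features.** With $d=8L^2$, the eigenvalues of $A$ on $H_{n,L}$ include

$$\frac{1+2d\cos(2\pi j/q)}{2d+1},\qquad 0\le j<q .$$

Partition $[-1,1]$ into $8L^2$ bins of length $w=1/(4L^2)$. The map $\vartheta\mapsto(1+2d\cos\vartheta)/(2d+1)$ is monotone and 1-Lipschitz on $[0,\pi]$, and its image contains $[-1+w/2,1]$. So each bin contains at least $qw/(4\pi)-1$ eigenvalues. This is at least $2s$, where $s=\lceil n/(10^3L^4)\rceil$.

Work in an eigenbasis of $A$, in which $X$ is still standard Gaussian, and put $\Gamma=XX^T/N_0$. In each bin $a$, choose disjoint sets $I_a,J_a$ of $s$ eigenvalue indices.

Since $s\le N_0/16$, we have $\sigma_{\min}(X_{I_a})\ge\sqrt{N_0}/2$ except with probability $e^{-N_0/32}$. Given such an $X_{I_a}$, the quantity $\|X_{I_a}X_{J_b}^T\|_F^2$ stochastically dominates $(N_0/4)\chi^2_{s^2}$. It is therefore at least $N_0s^2/8$ except with probability $e^{-s^2/16}$. Also $\|X\|\le3\sqrt n$ except with probability $e^{-n/2}$.

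A union bound gives, with probability at least $1-e^{-\sqrt n}$,

$$\|\Gamma\|\le9L,\qquad\|\Gamma_{I_a,J_b}\|_F^2\ge cn/L^8\quad\text{for all }a,b .$$

We fix such an $X$.

**Step 2: norms of kernel perturbations.** For $v\in\mathbb R^L$, let $V(x,y)=\sum_jv_j\tau_j(x)\tau_j(y)$, with supremum norm $\|V\|$ on $[-1,1]^2$. Since $\tau_j(1)=1$, we have $\|V\|\ge\|v\|_*$. In the eigenbasis,

$$K(v)_{ij}=\Gamma_{ij}V(\lambda_i,\lambda_j)/L .$$

Markov's polynomial inequality bounds both partial derivatives of $V$ by $L^2\|V\|$. So $|V|\ge\|V\|/2$ on a product of two bins containing a maximizer.

For an upper bound, expand $V=\sum_{a,b<L}c_{ab}T_a(x)T_b(y)$. Here $|c_{ab}|\le4\|V\|$, and $LK(v)=\sum c_{ab}T_a(A)\Gamma T_b(A)$. These two observations give

$$\|K(v)\|_F\ge c\sqrt n\,L^{-5}\|V\|,\qquad\|K(v)\|\le36L^2\|V\|. \tag{8}$$

**Step 3: an estimator.** By (8), the kernels $K_j$ are linearly independent. Define $\hat u$ by letting $K(\hat u)$ be the Frobenius projection of $YY^T$ onto their span. Let $M_1,\dots,M_L$ be a Frobenius-orthonormal basis of that span. By (8), $\|M_a\|\le CL^7/\sqrt n$.

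Suppose $Y\sim p_u$ with $\max_ju_j\le B$, so that $\|K(u)\|\le9LB$. The coordinates of $K(\hat u-u)$ in this basis are $Y^TM_aY-\mathbb E\,Y^TM_aY$. Each is a centered quadratic form in a standard Gaussian vector. Its matrix has Frobenius norm at most $9LB$ and operator norm at most $CL^8B/\sqrt n$.

The Hanson–Wright inequality bounds the probability that such a form, with matrix $M$, exceeds $x$ in modulus by

$$2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).$$

If $\|\hat u-u\|_*>B\eta$, then (8) shows that some coordinate exceeds $c\sqrt n\,L^{-11/2}B\eta$ in modulus. For $\eta\le1$ we obtain, with an absolute constant $c_1>0$,

$$\Pr\nolimits_u\big(\|\hat u-u\|_*>B\eta\big)\le2L\exp(-c_1n\eta^2/L^{14}). \tag{9}$$

**Step 4: transfer to the posterior.** Set

$$\Lambda=L\log(40\alpha),\qquad B=1+24\Lambda,\qquad\eta^2=\frac{3\Lambda L^{14}}{c_1\alpha}.$$

If $\alpha\ge L^{C(\epsilon')}$, then $\eta\le1$, $BL\le\alpha^{\epsilon'}$ and $\eta\le\alpha^{-1/2+\epsilon'}$.

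First draw $u\sim\Pi$ and $Y\sim p_u$. Equations (4) and (9), with $n=\alpha N$, show that the event

$$\{\max_ju_j>B\}\cup\{\|\hat u-u\|_*>B\eta\}$$

has probability at most $4Le^{-3N\Lambda}$.

Now draw $Y\sim p_{u^*}$ and $u\sim\Pi(\cdot\mid Y)$. By (7), this joint law is at most $e^{N\Lambda}$ times the previous one. Equation (9) also bounds the probability of $\|\hat u-u^*\|_*>B\eta$ by $2Le^{-3N\Lambda}$. Outside these events $\mathcal G$ holds, so

$$\Pr(\mathcal G^c)\le6Le^{-2N\Lambda}\le e^{-\Lambda}.$$

Finally, $|u_l-u_l^*|\le B+(u_l-B)_+$. The same comparison of laws and (4) give

$$\mathbb E\big\langle|u_l-u_l^*|\,1_{\mathcal G^c}\big\rangle\le Be^{-\Lambda}+e^{N\Lambda}\int_{24\Lambda}^\infty2e^{-Nt/8}\,dt\le(B+16)e^{-\Lambda}.$$

Since $L\ge2$, the right side is $O(1/\alpha)$. ∎
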